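# Beyond Norm versus Sharpness: Silent Features Let the Learning Rate Trace Prescribed Stable Solutions in Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning rate of gradient descent has been observed to trade parameter norm against sharpness, once it exceeds a critical value set by gradient flow. We ask how much of this picture can hold for all data sets, in shallow diagonal linear networks with shared weights and square loss. Fix a data set with distinct nonzero feature columns, a small initialization scale, and a compact interval of positive learning rates. Assign continuously to each learning rate an interpolator that is strictly stable at that rate. We construct one enlarged data set on which gradient descent, at every constant learning rate in the interval, converges to within any given accuracy of the assigned interpolator. The added features have weight zero in every interpolator. The minimizers, their norms, Hessians and test errors, and the gradient flow limit are all unchanged, and the critical learning rate changes arbitrarily little. The enlargement is very large and depends on the initialization scale. We also give a two-sample example in which gradient descent leaves the gradient flow solution far below the critical learning rate, for fixed data and vanishing initialization.

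## 1. Introduction

An overparameterized model has many parameters that fit its training data, and the optimizer decides which one is returned. Two mechanisms behind this decision are well understood for full-batch *gradient descent (GD)*,

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t).$$

First, in diagonal linear networks its continuous limit, *gradient flow (GF)*, selects an interpolator of nearly minimal norm from small initialization (Woodworth et al., 2020; Chou et al., 2023). Second, a minimizer is unstable for GD if its *sharpness* $\|\nabla^2\mathcal L\|$ exceeds $2/\eta$ (Wu et al., 2018; Ahn et al., 2022). Training often takes place at this threshold, the Edge of Stability (Cohen et al., 2021).

Matveev et al. (2025) study how the two mechanisms interact, by following the trained model as a function of $\eta$. Their experiments show a transition at $\eta_c=2/s_{\rm GF}$, where $s_{\rm GF}$ is the largest sharpness met by GF. Below $\eta_c$, in the *flow-aligned regime*, GD ends with about the same norm and sharpness as GF. Above it, sharpness falls and norm grows, and the test error is often U-shaped. For a diagonal network trained on one sample, they prove that the two biases prefer different solutions, and they exhibit cases in which neither solution generalizes best.

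It is natural to hope that the two biases together succeed where each alone fails. This leads to our question: given the minimizers, the norm and Hessian at each of them, and the behavior of GF, what can be deduced about the solution that GD selects at learning rate $\eta$?

### 1.1. Contribution

We work in the model of Matveev et al. (2025), a shallow diagonal linear network with shared weights and square loss.

(i) **Prescribed learning-rate paths.** Take a data set with distinct nonzero feature columns and a fixed small initialization scale. By adding features that no interpolator uses, and samples with label zero, we make the GD limit approximate any continuous path of strictly stable interpolators over a compact interval of positive learning rates (Theorem 2.2). The GF limit is preserved exactly. The GF trajectory of the original weights and the value of $\eta_c$ are preserved to any accuracy.

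(ii) **Limits of the two-bias picture.** Such enlargements of the example of Matveev et al. can reverse the trade-off, or produce any continuous test error curve in the attainable range, entirely below $\eta_c$. In another example, GD exceeds the minimal norm and the minimal sharpness by an arbitrary factor, although one interpolator minimizes both (Corollary 2.4).

(iii) **A small example.** With two samples, fixed data and vanishing initialization, we determine the GD limit for small learning rates, apart from ties. It can be flatter than the GF limit by any factor at an arbitrarily small fraction of $\eta_c$ (Proposition 3.1).

### 1.2. Notation and Outline

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for entrywise products. The rows of $X\in\mathbb R^{m\times d}$ are samples, and its columns $x_1,\dots,x_d$ are features. With $u=w^{\odot2}$ and $r=y-Xu$, the loss and its Hessian are

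$$\mathcal L(w)=\tfrac12|r|^2,\qquad \nabla^2\mathcal L(w)=4\operatorname{diag}(w)X^\top X\operatorname{diag}(w)-2\operatorname{diag}(X^\top r).\tag{1}$$

The set of interpolators is $\mathcal P=\{u\ge0:Xu=y\}$. At $u\in\mathcal P$, the squared parameter norm is $\|u\|_1$, and the sharpness is

$$S(u):=4\|X\operatorname{diag}(u)X^\top\|.$$

We call $u\in\mathcal P$ *strictly stable* at $\eta$ if $\eta S(u)<2$. For the GF trajectory $w(\tau)$ from $\alpha\mathbf 1$, we set $s_{\rm GF}=\sup_{\tau\ge0}\|\nabla^2\mathcal L(w(\tau))\|$ and denote the limit by $w_{\rm GF}$.

Section 2 contains the main theorem, Section 3 the two-sample example, and Section 4 a discussion. Full proofs are in the appendix.

### 1.3. Related Works

**Finite Learning Rates in Diagonal Networks.** Nacson et al. (2022) study the effect of the step size through stability. Even et al. (2023) characterize the GD limit by a variational problem whose parameters depend on the whole trajectory. Sanyal et al. (2026) isolate a drift term in that characterization and show that it can favor sharper solutions. Zhang & Karbasi (2024) prove convergence at the Edge of Stability for one sample in dimension two. These works analyze a given training problem. We ask which outcomes remain possible once the minimizers and their Hessians are fixed.

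**Impossibility Results.** Razin & Cohen (2020), Dauber et al. (2020), Vardi & Shamir (2021) and Zhang et al. (2022) rule out norms, or broader classes of regularizers, in other models. Sharpness depends on the training sample, so excluding sample-independent regularizers does not exclude it. Our result allows a criterion to use the full Hessian at every minimizer, together with $\eta$. It holds in a model where GF does have an exact regularizer. Cheng et al. (2026) examine empirically how far sharpness and complexity jointly explain generalization.

**GD versus GF.** Elkabetz & Cohen (2021) bound the distance between the two trajectories. They also give a nonconvex objective on which tracking needs exponentially small steps. Our examples are diagonal network losses, and the endpoint of GD is prescribed for a continuum of learning rates at once.

**Techniques.** The form of our theorem is inspired by Greenbaum et al. (1996), who show that the spectrum of a matrix does not constrain the convergence curve of GMRES. Reading a signal linearly off an auxiliary dynamical system is the idea of reservoir computing (Jaeger, 2001). The relative entropy estimates are standard in the mirror descent analysis of diagonal networks (Chou et al., 2023; Even et al., 2023).

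## 2. Silent Features

**Definition 2.1.** A *silent extension* of $(X,y)$ is a data set

$$\tilde X=\begin{pmatrix}X&X_1\\0&X_2\end{pmatrix},\qquad \tilde y=\begin{pmatrix}y\\0\end{pmatrix},$$

such that $X_2z=0$ and $z\ge0$ imply $z=0$.

The extended loss vanishes exactly at the points $(w,0)$ with $\mathcal L(w)=0$. By (1), its Hessian there is $\nabla^2\mathcal L(w)\oplus0$. Every minimizer therefore keeps its norms, its nonzero Hessian eigenvalues and its predictions on test data.

**Theorem 2.2.** *Let $X$ have distinct nonzero columns, let $\mathcal P\ne\emptyset$, and let $\alpha>0$ satisfy $4\alpha^2\|X\|^2\le s_{\rm GF}$. Let $0<a<b$, and let $\varphi:[a,b]\to\mathcal P$ be continuous with*

$$\eta S(\varphi(\eta))<2\quad\text{for all }\eta\in[a,b].\tag{2}$$

*For every $\varepsilon>0$ there is a silent extension with the following properties.*

*(i) GF from $\alpha\mathbf 1$ converges to $(w_{\rm GF},0)$. At all times, its first $d$ coordinates are within $\varepsilon$ of the original flow. Its maximal sharpness satisfies $|\tilde s_{\rm GF}-s_{\rm GF}|\le\varepsilon$.*

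*(ii) There is a neighborhood $U$ of $\alpha\mathbf 1$ such that, for every $\eta\in[a,b]$ and every initialization in $U$, GD converges to a minimizer $(w,0)$ with $|w^{\odot2}-\varphi(\eta)|\le\varepsilon$.*

*For finitely many paths $\varphi$, the extensions can be chosen to differ only in the block $X_1$.*

If $y\ne0$, the condition on $\alpha$ holds for all small $\alpha$, since $\|\nabla^2\mathcal L(0)\|=2\|X^\top y\|_\infty>0$. No convergence of GD on the original data is assumed.

*Proof sketch:* While the added weights decay, they shift the labels seen by the original weights. Repeating each added feature many times makes their dynamics almost autonomous. We show that the shift can then be made almost invisible to GF, while under GD it follows a prescribed sequence that depends on $\eta$. This sequence first holds the original weights still, then moves them close to $\varphi(\eta)$ in $d$ steps, and then becomes negligible. Strict stability keeps the iterates near the target. The full proof is in Appendices A–C. □

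*Remark* 2.3. Condition (2) matches the known obstruction, except for the case of equality. Suppose that preimages of null sets under the GD map are null, and that $1/\eta$ is not a Hessian eigenvalue at any stationary point. Then only a null set of initializations converges to points of sharpness above $2/\eta$ (Ahn et al., 2022; see Matveev et al., 2025, Theorem B.2).

The running example of Matveev et al. is $X=(\frac12,3)$, $y=1$, with population risk $\mathcal R(u)=\frac12|u-\mathbf 1|^2+\frac12$.

**Corollary 2.4.** *For each sufficiently small $\alpha>0$, the following hold up to an arbitrarily small uniform error.*

*(i) Consider the running example, and let $0<a<b<1/6$. Every continuous function $[a,b]\to[2,12]$ is the final sharpness of GD on a silent extension with $\eta_c>b$. Likewise, every continuous function $[a,b]\to[\frac{31}{37},\frac32]$ is the final risk on such an extension.*

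*(ii) For $X=(1,-1)$ and $y=1$, the point $(1,0)$ minimizes both $\|u\|_1$ and $S(u)$ on $\mathcal P$. For every $K>1$ and $0<a<b<1/(2K)$, there is a silent extension on which both quantities end at $K$ times their minima, for all $\eta\in[a,b]$.*

*(iii) Let $X$ have distinct nonzero columns, let $y\ne0$, and let $u,u'\in\mathcal P$ be strictly stable at $\eta$. Consider any rule that predicts the GD limit $w^{\odot2}$ from $\eta$, $\alpha$, the set of minimizers, the Hessians on this set and the GF limit. On some silent extension, it errs by at least $|u-u'|/2$.*

*Proof.* In (i), $\mathcal P$ is the segment from $(0,\frac13)$ to $(2,0)$. On it, $S$ is affine with range $[2,12]$, so (2) holds for every path. The risk increases strictly from $\frac{31}{37}$ at its minimizer $(\frac{32}{37},\frac7{37})$ to its maximum $\frac32$ at $(2,0)$. Each prescribed function thus lifts to a continuous path. Along the original flow the residual stays in $[0,1]$, so (1) gives $s_{\rm GF}\le12$.

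In (ii), $\mathcal P=\{(1+\sigma,\sigma):\sigma\ge0\}$ and $S(u)=4\|u\|_1$. Take the constant path with $\|u\|_1=K$.

In (iii), realize the two constant paths on a short interval around $\eta$, with the same $X_2$. The rule receives identical inputs from both extensions. □

In the running example, $\|u\|_1=\frac73-\frac16S(u)$ on $\mathcal P$. An increasing sharpness curve therefore gives a decreasing norm curve, which reverses the observed trade-off.

## 3. An Elementary Example with Vanishing Initialization

The extension in Theorem 2.2 is chosen after $\alpha$. We now show that $\eta_c$ can also fail to mark the transition when the data are fixed and $\alpha\to0$. For scalars $x_1>\dots>x_d>0$ and $0<\lambda\le x_1/16$, consider

$$X_\lambda=\begin{pmatrix}x_1&\cdots&x_d&-2\lambda\\0&\cdots&0&2\lambda\end{pmatrix},\qquad y=\begin{pmatrix}-1\\2\end{pmatrix}.$$

The interpolators are given by $u_{d+1}=1/\lambda$ and $\sum_{j\le d}x_ju_j=1$. This is the one-sample solution set of Matveev et al. with one constant coordinate attached. Its vertices are $z^{(i)}=(e_i/x_i,1/\lambda)$, and

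$$4x_i\le S(z^{(i)})\le4x_i+32\lambda.$$

**Proposition 3.1.** *Let $0<\eta\le1/(16x_1)$, initialize at $\alpha\mathbf 1$, and define*

$$\Theta(x)=\frac{\log(1+12\eta\lambda)-\log(1-2\eta x)}{\log(1+\eta x)}.$$

*(i) For small $\alpha$, we have $\eta_c\ge1/(5x_1)$. The GF limit of $u$ tends to $z^{(1)}$ as $\alpha\to0$.*

*(ii) For small $\alpha$, GD converges to an interpolator. If $i$ is the unique minimizer of $j\mapsto\Theta(x_j)$, this interpolator tends to $z^{(i)}$ as $\alpha\to0$.*

*(iii) Every index $i$ is this unique minimizer for some $\lambda\le x_i/16$.*

*Proof sketch:* Until the last weight has grown, the first residual is close to $-1$, and the other weights shrink. It then stays close to $1/2$, and they grow back. The time that weight $j$ needs to reach order one is proportional to $\Theta(x_j)\log(1/\alpha)$, and the first to arrive fits the data. The full proof is in Appendix D. □

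Take $d=2$, $x_2=x_1/K$ and $i=2$ in (iii). As $\alpha\to0$, the GD solution is flatter than the GF solution by a factor of at least $2K/3$. Meanwhile $\eta/\eta_c\le5\eta x_1$ can be as small as we like.

## 4. Discussion

Matveev et al. show that one bias does not explain which solutions generalize. In their model, and over all data sets, the two biases together do not determine which solution is found. Knowing the minimizers, their Hessians and the GF limit excludes no strictly stable solution, up to arbitrarily small error. A general theorem on the flow-aligned regime, the direction of the trade-off or the U-shape must therefore use further information. Possibilities include a distributional assumption or a bound on the initial loss.

**Limitations.** These are worst-case constructions, and they do not contradict experiments on natural data. We do not bound the size of the extension in Theorem 2.2. It is finely tuned, and the neighborhood $U$ may be tiny. Each weight starts at $\alpha$, but the initial norm and loss are large because so many weights are added. Proposition 3.1 avoids these issues but has a narrower conclusion. We treat only full-batch training of shallow networks with shared weights.

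## Supplement

Appendices A–C use the assumptions of Theorem 2.2.

## A. Training with Shifted Labels

If the labels are shifted by a time-dependent vector $f$, the residual is $R=y+f-Xu$. GD and GF become

$$u_{t+1}=u_t\odot(\mathbf 1+2\eta X^\top R_t)^{\odot2},\qquad \dot u=4u\odot X^\top R.\tag{3}$$

**Lemma A.1** (Steering). *There are shifts $f_0,\dots,f_{d-1}$, continuous in $(\eta,z)\in[a,b]\times\mathbb R^d_{>0}$, that take $u_0=\alpha^2\mathbf 1$ to $u_d=z$.*

*Proof.* Choose $e\in\mathbb R^m$ such that the numbers $c_i=\langle x_i,e\rangle$ are distinct and nonzero. Let $p$ be the polynomial of degree at most $d$ with $p(0)=1$ and $p(c_i)=\pm\sqrt{z_i}/\alpha$. We choose the signs to alternate along the nodes $0,c_1,\dots,c_d$, taken in increasing order.

Then $p$ has exactly one simple root in each of the $d$ gaps between nodes. These roots $\zeta_0,\dots,\zeta_{d-1}$ are nonzero and continuous in $z$, and $p(c)=\prod_t(1-c/\zeta_t)$. The residuals $R_t=-e/(2\eta\zeta_t)$ give $u_{d,i}=\alpha^2p(c_i)^2=z_i$. They are produced by $f_t=R_t-y+Xu_t$. □

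For $z\ge0$ and $u>0$, define the jointly continuous function

$$D(z,u)=\sum_i\Big(z_i\log\frac{z_i}{u_i}-z_i+u_i\Big)\ \ge\ \sum_i(\sqrt{z_i}-\sqrt{u_i})^2.\tag{4}$$

The inequality follows from $\log\sqrt{u_i/z_i}\le\sqrt{u_i/z_i}-1$.

**Lemma A.2** (Trapping). *Let $\mathcal K\subset[a,b]\times\mathcal P$ be compact, with $\eta S(z)<2$ on $\mathcal K$. There are $\delta_0\in(0,1]$ and $\kappa,C>0$ with the following property. If $(\eta,z)\in\mathcal K$, $u>0$, $D(z,u)\le\delta_0$ and $|f|\le\delta_0$, then $|R|\le1$, the next iterate $u^+$ is positive, and*

$$D(z,u^+)\le D(z,u)-\kappa|R|^2+C|f|^2.\tag{5}$$

*Proof.* By (4), both $u-z$ and $R=X(z-u)+f$ tend to zero uniformly as $\delta_0\to0$. With $g=2\eta X^\top R$,

$$\begin{aligned}D(z,u^+)-D(z,u)&=\sum_i\big[-2z_i\log(1+g_i)+u_i(2g_i+g_i^2)\big]\\&\le-4\eta\langle R-f,R\rangle+\eta^2\big(S(z)+S(u)\big)|R|^2+O(|R|^3).\end{aligned}\tag{6}$$

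For small $\delta_0$, this is at most $-2\kappa|R|^2+4b|f||R|$ with a uniform $\kappa>0$. Young's inequality gives (5). □

**Lemma A.3** (The flow limit ignores shifts). *Let $f$ be continuous and square integrable. The flow in (3) from $\alpha^2\mathbf 1$ converges to the unique minimizer $u_{\rm GF}$ of $D(\cdot,\alpha^2\mathbf 1)$ on $\mathcal P$. This requires only $\mathcal P\neq\emptyset$.*

*Proof.* For every $z\in\mathcal P$,

$$\frac{d}{d\tau}D(z,u)=-4\langle R-f,R\rangle\le-2|R|^2+2|f|^2.\tag{7}$$

Hence $u$ is bounded and $y-Xu$ is square integrable. So $u(\tau_j)\to z'\in\mathcal P$ along some sequence $\tau_j\to\infty$. Integrating (7) from $\tau_j$ gives $D(z',u(\tau))\to0$.

The derivative in (7) does not depend on $z$. Therefore

$$D(z,\alpha^2\mathbf 1)-D(z',\alpha^2\mathbf 1)=D(z,u(\tau))-D(z',u(\tau))\ge-o(1).$$

Thus $z'$ is a minimizer, and it is unique by strict convexity. □

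## B. Signals Generated by Decaying Weights

Set $c_0=\min\{1/(4b),s_{\rm GF}/6\}$ and $c=c_0/2$. A *signal* is a continuous function on

$$\Omega=\{(\eta,\eta t):0<\eta\le b,\ t\in\mathbb N_0\}\cup\big(\{0\}\times[0,\infty)\big).$$

We denote the second coordinate by $\tau$, and write $g_t(\eta)=g(\eta,\eta t)$ for $\eta>0$. The values at $\eta=0$ will describe GF. They are determined by continuity, so uniform estimates need only be checked for $\eta>0$.

A *cascade* is a lower triangular matrix $A$ with nonnegative entries and row sums below $c_0$. It generates

$$q_0=\mathbf 1,\qquad q_{t+1}=q_t\odot(\mathbf 1-\eta Aq_t)^{\odot2}.\tag{8}$$

This is a consistent one-step method for $\dot q=-2q\odot Aq$, whose solution supplies the values at $\eta=0$. The coordinates of $q$ are signals with values in $(0,1]$, and we call them *elementary*.

A cascade is *damped* if its diagonal entries are at least some $\mu>0$. In that case $1/q_j$ grows by at least $2\eta\mu$ per step, so

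$$q_j\le(1+2\mu\tau)^{-1}.\tag{9}$$

Let $\mathcal V$ be the closed linear span of the coordinates of damped cascades, in the norm

$$\|g\|_*=\sup_\Omega(1+\tau)|g|.$$

Up to constants, this norm dominates the $L^2$ norm at $\eta=0$ and the $\ell^2$ norms at $\eta\in[a,b]$. Direct sums of damped cascades are damped. Hence every element of $\mathcal V^m$ can be approximated by $Vq$, for one damped cascade and one matrix $V$.

**Lemma B.1.** *Let $g$ be elementary, and let $c'>0$ and $\lambda\ge0$ satisfy $c'+\lambda<c_0$. Then $p_t=\prod_{l<t}(1-\eta c'-\eta\lambda g_l)^2$ belongs to $\mathcal V$.*

*Proof.* Append a zero row to the cascade of $g$, which generates the constant $1$. Then append a row that generates $p$. Replace the resulting matrix $A$ by $A+\mu I$, which is a damped cascade for small $\mu>0$. By Gronwall's inequality, its last coordinate $p^\mu$ tends to $p$ as $\mu\to0$, uniformly for bounded $\tau$.

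Since $(1-x)^{-2}\le1+4x$ on $[0,\frac14]$, the formerly constant coordinate is at least $(1+4\mu\tau)^{-1}$. For $\mu\le c'/4$, this gives

$$p^\mu\le\exp\Big(-2c'\int_0^\tau\frac{d\sigma}{1+c'\sigma}\Big)=(1+c'\tau)^{-2}.$$

Hence $\|p^\mu-p\|_*\to0$. □

The next lemma produces signals that act on GD but vanish for GF.

**Lemma B.2.** *Let $s\ge2$ and $1\le N\le3^{s-1}$ be integers. Let $\pi$ be a polynomial of degree less than $N$ that vanishes at $0,\dots,s-1$. Then $(1-\eta c)^{2t-1}\eta^N\pi(t)$ belongs to $\mathcal V$ and vanishes at $\eta=0$.*

*Proof. Step 1: summation.* Let $\mathcal W$ be the closed span of all elementary signals in the norm $\sup_\Omega e^{-c\tau}|g|$. Define $(Jg)_t=\eta\sum_{l<t}g_l$. For this norm, $J$ has operator norm at most $1/c$.

For numbers $\beta_i\in[0,1]$, we have $|\prod(1-\beta_i)-1+\sum\beta_i|\le\frac12(\sum\beta_i)^2$. For elementary $g$ and small $\lambda>0$, it follows that

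$$\Big|\prod_{l<t}(1-\eta\lambda g_l)^2-1+2\lambda(Jg)_t\Big|\le2\lambda^2\tau^2,$$

$$\Big|\prod_{l<t}(1-\eta c-\eta\lambda g_l)^2-(1-\eta c)^{2t}+2\lambda(1-\eta c)^{2t-1}(Jg)_t\Big|\le8\lambda^2\tau^2e^{-2c\tau}.$$

The first product and the constant $1$ are elementary. The second product and $(1-\eta c)^{2t}$ lie in $\mathcal V$ by Lemma B.1. Divide by $\lambda$ and let $\lambda\to0$. Multiplication by $(1-\eta c)^{2t-1}\le2e^{-2c\tau}$ is bounded from the norm of $\mathcal W$ to $\|\cdot\|_*$. By linearity and continuity, we obtain

$$J\mathcal W\subset\mathcal W,\qquad(1-\eta c)^{2t-1}J\mathcal W\subset\mathcal V.\tag{10}$$

*Step 2: one decaying weight.* Define polynomials by $Q_0=1$ and $Q_{t+1}(z)=Q_t(z)(1+zQ_t(z))^2$, and write $Q_t(z)=\sum_n\pi_n(t)z^n$. We need three facts.

- By induction on $t$, $Q_t$ has degree $3^t-1$ and positive coefficients. So $\pi_n(t)$ is first nonzero at $t=\ell(n):=\min\{t:n<3^t\}$.
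- Since $Q_{t+1}-Q_t=2zQ_t^2+z^2Q_t^3$, induction on $n$ shows that $\pi_n$ is a polynomial in $t$ of degree at most $n$.
- For $z>0$, we have $1/Q_{t+1}\ge1/Q_t-2z$. Thus $Q_t(1/(4t))\le2$ and $\pi_n(t)\le2(4t)^n$.

The cascade $A=(\lambda)$ generates $Q_t(-\eta\lambda)$. For each $M$,

$$\Big|Q_t(-\eta\lambda)-\sum_{n\le M}(-\lambda)^n\eta^n\pi_n(t)\Big|\le C_M(\lambda\tau)^{M+1}.$$

For $\lambda\tau\le1/8$, this follows by summing a geometric series. Otherwise it follows by bounding each term and using $|Q_t(-\eta\lambda)|\le1$. Letting $\lambda\to0$ and inducting on $n$ gives $\eta^n\pi_n(t)\in\mathcal W$.

*Step 3: a triangular basis.* We may assume $N>s$, since otherwise $\pi=0$. Fix $j\in\{s,\dots,N\}$. As $n$ runs from $0$ to $3^{s-1}-1$, the number $n-\ell(n)$ runs from $0$ to $3^{s-1}-s$, in increments of $0$ or $1$. Choose $n$ in this range with $n-\ell(n)=N-j$. Then $j-\ell(n)\ge1$, and

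$$J^{\,j-\ell(n)}\big(\eta^n\pi_n\big)=\eta^NP_j(t)\in J\mathcal W,$$

where $P_j$ has degree at most $N$ and is first nonzero at $t=j$.

The polynomials $P_s,\dots,P_N$ are linearly independent. By counting dimensions, they span all polynomials of degree at most $N$ that vanish at $0,\dots,s-1$. So $\eta^N\pi(t)\in J\mathcal W$, and (10) applies. Finally, $\eta^N\pi(\tau/\eta)\to0$ as $\eta\to0$, because $\deg\pi<N$. □

**Lemma B.3** (Pulses). *For all sufficiently large $s$ and every polynomial $\Gamma$ of degree at most $2s$, there is $g\in\mathcal V$ that vanishes for $\eta=0$ and for $t<s$, and satisfies*

$$\Big(\sum_t|g_t(\eta)-\Gamma(\eta)1_{t=s}|^2\Big)^{1/2}\le e^{-2s^2}|\Gamma(\eta)|\qquad(\eta\in[a,b]).$$

*Proof.* Put $n=s^3$ and $\rho=1-ac$, and consider

$$H(z)=1-\Big(\rho\,\frac{\rho-z}{1-\rho z}\Big)^{n-s}.$$

This function vanishes at infinity, and its only pole is $1/\rho$, of order $n-s$. By partial fractions, its Taylor coefficients are $P(j)\rho^j$ for a polynomial $P$ of degree less than $n-s$. On the unit circle, $|H-1|=\rho^{n-s}$. Parseval's identity gives

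$$P(j)\rho^j=1_{j=0}+\beta_j,\qquad\sum_j\beta_j^2=\rho^{2(n-s)}.$$

Let $\xi=\eta c(1-\eta c)$ and $\chi(\eta)=(1-(1-\xi)^n)^n$. The polynomial $\chi$ has degree $2n^2$ and is divisible by $\xi^n$. On $[a,b]$ it takes values in $[0,1]$, and $1-\chi\le n(1-ac/2)^n$. Define

$$g_t(\eta)=\Gamma(\eta)\chi(\eta)(1-\eta c)^{2(t-s)}\binom ts P(t-s).$$

The quotient $\Gamma\chi/(1-\eta c)^{2s-1}$ is a polynomial whose monomials have degrees in $[n,2n^2+1]$. For large $s$, we have $2n^2+1\le3^{s-1}$. The polynomial $\binom tsP(t-s)$ has degree less than $n$ and vanishes at $0,\dots,s-1$. Applying Lemma B.2 to each monomial shows that $g\in\mathcal V$ and $g(0,\cdot)=0$.

For $\eta\in[a,b]$, we have $(1-\eta c)^2/\rho\le\rho$. Also $\binom{s+j}s\rho^j\le(1-\rho)^{-s-1}$. The $\ell^2$ error is therefore at most

$$|\Gamma(\eta)|\big[n(1-ac/2)^n+(1-\rho)^{-s-1}\rho^{n-s}\big].$$

Since $n=s^3$, the bracket is at most $e^{-2s^2}$ for large $s$. □

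Pulses are available only at late times, so the original weights must be held still until then. Let

$$F_s(\tau)=1-(1-e^{-2s\tau})^{2s}.$$

Since $0\le F_s\le\min\{1,2se^{-2s\tau}\}$, we have $F_s\to0$ in $L^2$ and uniformly away from $\tau=0$.

**Lemma B.4** (Waiting). *For all sufficiently large $s$ and every $\delta'\in(0,1)$, there is $g\in\mathcal V$ such that, for all $\tau\ge0$ and $\eta\in[a,b]$,*

$$(1+\tau)|g(0,\tau)-F_s(\tau)|\le\delta',\qquad\max_{t<s}|g_t(\eta)-1|\le\delta',\qquad\sum_{t\ge s}g_t(\eta)^2\le s^{-2}.$$

*Proof.* For $\operatorname{Re}z>0$, let $E_z$ equal $(1-\eta z)^{2t}$ for $\eta>0$, and $e^{-2z\tau}$ for $\eta=0$. Restrict to $\eta\in\{0\}\cup[a,b]$, and work in the complex Banach space with norm

$$\max\Big\{\sup_\tau(1+\tau)|g(0,\tau)|,\ \sup_{t,\ \eta\in[a,b]}e^{-t^2}|g_t(\eta)|\Big\}.$$

The map $z\mapsto E_z$ is locally bounded and pointwise holomorphic, hence holomorphic. A continuous functional that annihilates $E_z$ for $0<z<c_0$ therefore annihilates every $E_z$. By the Hahn–Banach theorem,

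$$G=\sum_{j=1}^{2s}(-1)^{j+1}\binom{2s}jE_{js}$$

is within $\delta'e^{-s^2}$ of a finite combination $g^0$ of signals $E_z$ with $0<z<c_0$. Taking real parts, we may assume that its coefficients are real. Lemma B.1 gives $g^0\in\mathcal V$.

We have $G(0,\cdot)=F_s$. For $t<s$ we have $G_t=1$, because the finite difference of order $2s$ annihilates the polynomial $z\mapsto(1-\eta z)^{2t}$. Thus $g^0$ satisfies the first two bounds.

For large $s$ and $t\ge s$, we have $|G_t|\le4^s(1+2bs^2)^{2t}\le e^{t^2}$. So $g^0_t$ is a polynomial in $\eta$ of degree at most $2t$, bounded by $2e^{t^2}$ on $[a,b]$. Since $g^0$ decays exponentially, there is $T\ge s$ such that its $\ell^2$ tail beyond $T$ is at most $e^{-s^2}$, uniformly on $[a,b]$.

For each $t\in\{s,\dots,T\}$, subtract the pulse of Lemma B.3 at time $t$ with amplitude $g^0_t$. This preserves the first two bounds. The remaining $\ell^2$ norm over $t\ge s$ is at most $e^{-s^2}+2\sum_{t\ge s}e^{-t^2}\le1/s$. □

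## C. Proof of Theorem 2.2

We first drive (3) by an autonomous cascade, which we call the *open-loop system*. We then realize this system as a limit of silent extensions.

**Step 1: open-loop GD.** Apply Lemma A.2 to the graph of $\varphi$. Decrease $\delta_0$ so that $D(\varphi(\eta),u)\le\delta_0$ implies $|u-\varphi(\eta)|\le\varepsilon$ and keeps $\eta S(u)$ uniformly below $2$.

The target $z(\eta)=\varphi(\eta)+\frac{\delta_0}{16d}\mathbf 1$ satisfies $D(\varphi(\eta),z(\eta))\le\delta_0/16$. Let $\Gamma_0(\eta),\dots,\Gamma_{d-1}(\eta)$ be its shifts from Lemma A.1, and put $\Gamma_j=0$ for $j\ge d$.

By compactness, there is $\delta\in(0,\delta_0]$ with $C\delta^2\le\delta_0/8$ and the following property. If the starting point and the $d$ shifts are each perturbed by at most $\delta$, then the endpoint $u$ is positive and $D(\varphi(\eta),u)\le\delta_0/8$.

Let $v=\alpha^2X\mathbf 1-y$. By the Weierstrass theorem, approximate $\Gamma_0,\dots,\Gamma_{d-1}$ within $\delta/(4d)$ by polynomials. For large $s$, take the pulses of Lemma B.3 with these amplitudes at times $s,\dots,s+d-1$, coordinate by coordinate. Add $v$ times the signal of Lemma B.4, and approximate the sum in $\|\cdot\|_*$. For all large $s$ and every $\delta'>0$, this gives a damped cascade $A$ and a matrix $V$ such that $f=Vq$ satisfies

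$$\begin{gathered}(1+\tau)|f(0,\tau)-F_s(\tau)v|\le\delta',\qquad\max_{t<s}|f_t(\eta)-v|\le\delta',\\ \sum_{t\ge s}|f_t(\eta)-\Gamma_{t-s}(\eta)|^2\le\delta^2\end{gathered}\tag{11}$$

for all $\tau\ge0$ and $\eta\in[a,b]$.

Under the constant shift $v$, the point $\alpha^2\mathbf 1$ is fixed. So once $s$ is chosen, a small enough $\delta'$ ensures $|u_s-\alpha^2\mathbf 1|\le\delta$ for all $\eta\in[a,b]$. After $d$ further steps, $D(\varphi(\eta),u_{s+d})\le\delta_0/8$. Induction with (5) and (11) then yields

$$u_t>0,\qquad D(\varphi(\eta),u_t)\le\delta_0/4\qquad(t\ge s+d).\tag{12}$$

**Step 2: open-loop GF.** Let $u^\circ$ be the original flow. Fix $\omega\in(0,\frac14)$, whose size is determined at the end by $\varepsilon$ and the original problem. Choose $\tau_1\ge1$ with $D(u_{\rm GF},u^\circ(\tau_1))\le\omega$. By (7), the same bound holds at all later times.

By (11), $f(0,\cdot)\to0$ in $L^2$ as $s\to\infty$ and $\delta'\to0$. We use Gronwall's inequality on $[0,\tau_1]$ and (7) afterwards. Taking $s$ large and then $\delta'\le\omega$ small, we arrange that Step 1 applies and that

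$$\sup_{\tau\le\tau_1}|u-u^\circ|\le\omega,\qquad\sup_{\tau\ge\tau_1}D(u_{\rm GF},u)\le2\omega,\qquad\sup_{\tau\ge\omega}F_s|v|\le\omega.\tag{13}$$

From now on, $A\in\mathbb R^{n\times n}$, $V$ and $\mu=\min_jA_{jj}>0$ are fixed.

**Step 3: the extension.** For a large integer $k$, let $k_j=k^{n+1-j}$. Let $B$ be the symmetric matrix with $B_{jl}=k_jA_{jl}$ for $l\le j$, and set $A^{(k)}_{jl}=B_{jl}/k_j$. The matrix $A^{(k)}$ is nonnegative, has the same diagonal as $A$, and equals $A+O(1/k)$. Moreover, the matrix with entries $B_{jl}/\sqrt{k_jk_l}$ tends to the diagonal part of $A$. For large $k$, therefore, $B$ is positive definite and $A^{(k)}$ has row sums below $c_0$.

Let $Z=(\alpha^2B/2)^{1/2}$, and add $n$ samples with label zero. For each $j$, add $k_j$ copies of the feature

$$\frac1{k_j\alpha^2}\begin{pmatrix}-Ve_j\\Ze_j\end{pmatrix}.$$

This extension is silent because $Z$ is invertible. Denote the weights of the $j$-th group by $h_j\in\mathbb R^{k_j}$, and put $q_j=|h_j|^2/(k_j\alpha^2)$. Then $q=\mathbf 1$ at the initialization $\alpha\mathbf 1$, and the loss is

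$$\tilde{\mathcal L}=\tfrac12|R|^2+\tfrac{\alpha^2}4q^\top Bq,\qquad R=y+Vq-Xu.$$

The original coordinates follow (3) with $f=Vq$. For the added coordinates,

$$\nabla_{h_j}\tilde{\mathcal L}=\big((A^{(k)}q)_j+\xi_j\big)h_j,\qquad\xi_j=\frac{2(V^\top R)_j}{k_j\alpha^2}.\tag{14}$$

Here $|\xi_j|\le\varepsilon_k|R|$ with $\varepsilon_k=2\|V\|/(k\alpha^2)$. So $(u,q)$ obeys a closed polynomial system. As $k\to\infty$, its trajectories converge to the open-loop ones on bounded time intervals, both for GF and uniformly in $\eta\in[a,b]$ for GD. It remains to control large times.

**Step 4: GD on the extension.** Let $\Psi=D(\varphi(\eta),u)+\Lambda\sum_jq_j$, where

$$\Lambda=1+\|V\|+\frac{2(C\|V\|^2+1)}{a\mu}+\frac{2\|V\|^2+1}\mu.$$

Suppose that $u>0$ and $\Psi\le\delta_0$. Then $q_j\le1$ and $|Vq|\le\delta_0$, so Lemma A.2 applies.

For $\beta\in[0,\frac14]$ and $|\gamma|\le\frac12$, we have $(1-\beta-\gamma)^2\le1-\beta+3|\gamma|$. For large $k$, we may take $\beta=\eta(A^{(k)}q)_j$ and $\gamma=\eta\xi_j$. This gives

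$$q_j^+-q_j\le-\eta\mu q_j^2+3\eta\varepsilon_kq_j|R|\le-\frac{a\mu}2q_j^2+\frac{9b\varepsilon_k^2}{2\mu}|R|^2.$$

Combining this with (5), we get for large $k$

$$\Psi^+\le\Psi-\tfrac\kappa2|R|^2-|q|^2.\tag{15}$$

By (9) and (12), there is a time $T$ at which the open-loop system has $u_T>0$ and $\Psi\le\delta_0/2$, for all $\eta\in[a,b]$. Take $k$ large and the initialization in a small neighborhood $U$ of $\alpha\mathbf 1$. By continuity and compactness, the extension then has $u_T>0$ and $\Psi\le\delta_0$ at time $T$.

By induction, (15) holds at all later times. Hence $R_t$ and $q_t$ are square summable, and $D(\varphi(\eta),u_t)\le\delta_0$ for $t\ge T$. In particular, the added weights tend to zero.

Let $z'$ be an accumulation point of $u_t$. It lies in $\mathcal P$, is strictly stable, and is within $\varepsilon$ of $\varphi(\eta)$. There are arbitrarily late times $t$ at which both $D(z',u_t)$ and $\sum_{l\ge t}|Vq_l|^2$ are arbitrarily small. Applying Lemma A.2 with $\mathcal K=\{(\eta,z')\}$ from these times shows that $u_t\to z'$. Since $R_t\to0$, the signs of the original weights are eventually constant, so the weights converge too. This proves (ii).

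**Step 5: GF on the extension.** Now let $\Psi=D(u_{\rm GF},u)+\Lambda\sum_jq_j$. By (14),

$$\dot q_j\le-2\mu q_j^2+2\varepsilon_kq_j|R|\le-\mu q_j^2+\varepsilon_k^2|R|^2/\mu.$$

Together with (7), this gives $\dot\Psi\le-|R|^2-|q|^2$ at all times, provided $k$ is large. So $q$ is square integrable, and $u\to u_{\rm GF}$ by Lemma A.3. As $\Psi$ converges, so does $\sum_jq_j$, and its limit must be zero. The weights stay positive under GF, so the flow converges to $(w_{\rm GF},0)$.

Choose $\tau_2\ge\tau_1$ such that the open-loop system has $\Lambda\sum_jq_j(\tau_2)\le\omega$. For large $k$, the extension is arbitrarily close to that system on $[0,\tau_2]$. By (13) and monotonicity, it satisfies $\Psi\le4\omega$ afterwards. Using (4), (11) and (13), we obtain uniformly in $\tau\ge0$

$$u=u^\circ+o_\omega(1),\qquad Vq=F_sv+o_\omega(1),\qquad q_j\le2.\tag{16}$$

Here $o_\omega(1)$ tends to zero with $\omega$, at a rate that depends only on the original problem. In particular, $R$ is bounded. Taking square roots in (16) proves the claim on the trajectory.

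We finally examine the Hessian block by block. The Jacobian $\partial q/\partial h$ has orthogonal rows of squared lengths $4q_j/(k_j\alpha^2)$. The mixed $(w,h)$ block is therefore $O(k^{-1/2})$.

Up to $O(1/k)$, the $(h,h)$ block is the sum of two matrices. The first is diagonal, with entries $(A^{(k)}q)_j\in[0,2c_0]$. The second is $\frac{\alpha^2}2(\partial q/\partial h)^\top B(\partial q/\partial h)$. Its nonzero eigenvalues are those of $2\operatorname{diag}(q)A^{(k)}$, so they are at most $4c_0$. This block thus has norm at most $6c_0+O(1/k)\le s_{\rm GF}+O(1/k)$.

The $(w,w)$ block is given by (1), with $R$ in place of $r$. For $\tau\ge\omega$, (13) and (16) show that it differs from the Hessian along the original flow by $o_\omega(1)$. For $\tau\le\omega$, it equals

$$(1-F_s)\nabla^2\mathcal L(\alpha\mathbf 1)+F_s\cdot4\alpha^2X^\top X+o_\omega(1).$$

By the assumption on $\alpha$, this has norm at most $s_{\rm GF}+o_\omega(1)$. Altogether,

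$$|\tilde s_{\rm GF}-s_{\rm GF}|\le o_\omega(1)+O(k^{-1/2}).$$

Choosing $\omega$ small at the outset and $k$ large at the end proves (i).

For finitely many paths, use the direct sum of their cascades, pad each $V$ with zero columns, and take a common large $k$. The block $X_2$ depends only on $A$, $k$ and $\alpha$, so it is the same for all paths. □

## D. Proof of Proposition 3.1

Write $p=\sum_{j\le d}x_ju_j$, $q=\lambda u_{d+1}$ and $R=2q-1-p$. The residual is $r=(R,2-2q)$, and GD reads

$$w_j^+=w_j(1+2\eta x_jR)\quad(j\le d),\qquad q^+=q\big(1+4\eta\lambda(3-4q+p)\big)^2.\tag{17}$$

**Invariance and convergence.** Suppose that $p,q\in[0,1]$, which holds initially for small $\alpha$. Every weight is then multiplied by a factor in $[\frac34,\frac54]$. Since $R\le1-p$ and $3-4q+p\le4(1-q)$, we have $p^+\le pe^{1-p}\le1$ and $q^+\le qe^{1-q}\le1$. The region is therefore invariant under GD. Letting $\eta\to0$ shows that it is invariant under GF too.

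In this region, $S(u)\le4x_1+32\lambda\le6x_1$. Use the identity in (6) with $f=0$, and the bound $-\log(1+g)\le-g+g^2$ for $|g|\le\frac12$. For every interpolator $z$,

$$D(z,u^+)-D(z,u)\le-4\eta|r|^2+\eta^2\big(2S(z)+S(u)\big)|r|^2\le-2\eta|r|^2.\tag{18}$$

So $r\to0$. Applying (18) to an accumulation point shows that GD converges to an interpolator.

**Proof of (i).** In the invariant region, $2\|X_\lambda^\top r\|_\infty\le4x_1$. By (1), $s_{\rm GF}\le10x_1$. On the compact set $\mathcal P$, we have $D(z,\alpha^2\mathbf 1)=2\log(1/\alpha)\|z\|_1+O(1)$. By Lemma A.3, the GF limit tends to the unique $\ell_1$-minimizer $z^{(1)}$.

**Proof of (ii).** Let $L=\log(1/\alpha)$ and $\sigma=\log(1+12\eta\lambda)$, and fix a small $\delta>0$. Implicit constants may depend on the data and on $\eta$. They depend on $\delta$ only where indicated, and $\alpha$ is taken small after $\delta$ is fixed.

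Let $t_1$ be the first time with $q>\delta$, and $t_2$ the first time with $p>\delta$. Before $t_1$ we have $R<0$, so $p=O(\alpha^2)$ and $R=-1+O(\delta)$. By (17),

$$t_1=(1+O(\delta))L/\sigma+O_\delta(1).$$

The update of $q$ is increasing in both $q$ and $p$ on $[0,1]^2$. Between $t_1$ and $t_2$, $q$ is therefore bounded below by the orbit of $\delta$ with $p$ frozen at $0$. It is bounded above by the orbit of $1$ with $p$ frozen at $\delta$. These orbits converge monotonically to $3/4$ and $(3+\delta)/4$.

Hence $|q-3/4|\le\delta$ from time $t_1+O_\delta(1)$ until $t_2$. The first $O_\delta(1)$ steps after $t_1$ leave $p=O_\delta(\alpha^2)$, so they precede $t_2$. Afterwards $R=\frac12+O(\delta)$ until $t_2$, which gives $t_2=O(L)$. Summing logarithms in (17), we obtain for $j\le d$

$$\log w_j(t_2)=\log(1+\eta x_j)\Big[t_2-t_1-\frac L\sigma\Theta(x_j)\Big]+O(\delta L)+O_\delta(1).$$

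Since $w_i$ is bounded above, $t_2-t_1\le L\Theta(x_i)/\sigma+O(\delta L)+O_\delta(1)$. Choose $\delta$ small relative to the gaps $\Theta(x_j)-\Theta(x_i)$. There is then $\gamma>0$ such that $w_j(t_2)\le\alpha^\gamma$ for all $j\le d$ with $j\ne i$. It follows that $x_iu_i(t_2)\ge\delta/2$. As $q(t_2)\ge1/2$, we get $D(z^{(i)},u(t_2))=O_\delta(1)$.

By (18), one of the next $\lceil\sqrt L\rceil$ iterates has $|r|^2=O_\delta(L^{-1/2})$. At that iterate, the weights $w_j$ with $j\le d$ and $j\neq i$ are still at most $\alpha^\gamma2^{\sqrt L+1}=o(1)$. So $u=z^{(i)}+o(1)$ there, and $D(z^{(i)},u)=o(1)$. By (18), this bound persists at all later times, and (4) gives the claim.

**Proof of (iii).** On $(0,1/(2\eta))$, the derivative $\Theta'(x)$ has the sign of $G(\eta x)-\sigma$, where

$$G(z)=\frac{2(1+z)\log(1+z)}{1-2z}+\log(1-2z),\qquad G(0)=0,\qquad G'(z)=\frac{6\log(1+z)}{(1-2z)^2}.$$

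Since $G$ is strictly increasing, $x_i$ is the unique minimizer of $\Theta$ when $\lambda=(e^{G(\eta x_i)}-1)/(12\eta)$. For $0<z\le1/16$, we have $G(z)\le4z^2$ and hence $e^{G(z)}-1\le5z^2$. Thus $0<\lambda\le5\eta x_i^2/12\le x_i/16$. □
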